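\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\roman*),itemsep=0.3em}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\B}{\mathsf B}
\newcommand{\Icap}{\mathsf I}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Waug}{W^{\mathrm{aug}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\KL}{KL}

\title[Sharp Minimax Risk under a Canonical Shuffle Budget]{Sharp Minimax Risk under a Canonical Shuffle Budget:\\
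Growing Alphabets, Gaussian Comparison, and the Limits of Augmented Randomized Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the minimax squared error of frequency estimation from $n$ shuffled messages when the
alphabet size $d$ grows and the local channel has pairwise $\chi^2$-budget $C$. The optimum is taken
over all finite-output channels and all estimators. Shvets proved that augmented generalized
randomized response (GRR) is optimal for unbiased estimation, and asymptotically optimal among all
estimators when $d$ is fixed. For growing $d$ both the optimal risk and the optimal channel change.
If $C$ is bounded and $nC/\log d\to\infty$, which is exactly the range of consistent distribution
estimation, the minimax risk is asymptotic to $\frac{d}{nC}\,\beta(\sqrt{nC}/d)$, where $\beta$ is a
scalar Gaussian minimax-Bayes risk. Sparse unary encoding attains this value, and sequential
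interaction cannot lower it. Augmented GRR, with the best possible estimator, attains it if and only
if $nC/(d\log d)\to\infty$; it can lose a polynomial factor otherwise. We also obtain sharp constants
for unbounded budgets, the minimax rate for every triple $(n,d,C)$, and the sharp sample size at which
estimation first becomes nontrivial. A main tool is a finite-$n$ inequality comparing any budgeted
protocol with a Gaussian observation, for every prior on one coordinate.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that each of $n$ users holds a symbol from $[d]=\{1,\dots,d\}$ and passes it through a channel
$W$. A shuffler publishes the histogram of the messages, from which an analyst estimates the
frequency vector $\theta$ in squared Euclidean loss. Following Shvets \cite{S1}, we constrain the
channel by
\[
\chi_\ast(W):=\max_{x\ne x'}\chi^2\bigl(W(\cdot\mid x)\,\|\,W(\cdot\mid x')\bigr)\le C .
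\]
This quantity controls the canonical shuffle experiment, in which one user departs from an otherwise
constant dataset.

The design theorem of \cite[Theorem~11.3]{S1} treats $d\ge3$ and budgets
$C\le C_\ast(d)=(1-(d-1)^{-1/2})^2$. Among permutation-equivariant channels, the risk of the unbiased
inverse estimator is minimized by \emph{augmented GRR}: with probability $C/C_\ast(d)$ a user applies
GRR with ratio $\sqrt{d-1}$, and otherwise sends a null symbol. The resulting risk is asymptotic to
$d/(nC)$ as $d\to\infty$. A later paper \cite{S2} removes the restrictions on the channel and on the
budget, covers all unbiased estimators, and proves asymptotic optimality among all estimators when $d$
is \emph{fixed}. For growing $d$ and arbitrary estimators, \cite[Corollary~8.5]{S1} gives a lower bound
of order $\min\{1/d,\ d/(nC)\}$.

One might expect the fixed-alphabet optimizer to stay optimal once its estimator is suitably shrunk.
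This is true only for large samples. The unbiased risk depends only on the variance of the message
counts. On a large alphabet the best estimator must also decide which coordinates are nonzero, and this
depends on the tails of the counts. GRR names one symbol per informative user, so its counts have
Poisson tails when such users are scarce. At the same budget, a channel that names a sparse random
\emph{set} of symbols has asymptotically the same variance and has Gaussian tails on the relevant scale.

Write $R$ for the minimax risk and $\ell=\log(e+d^2/(nC))$. The results fall into three groups.

\subsection*{I. Comparison structure}

\noindent\textbf{(A) Finite-$n$ Gaussian comparison} (Theorem~\ref{thm:comparison}).
Let one coordinate of $\theta$ have any prior on $[0,\tau]$, the others keeping known proportions.
No protocol of budget $C$ estimates it better than one observation in Gaussian noise of variance
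$(1-\tau)/(nC)$.

\subsection*{II. Minimax risk}

\noindent\textbf{(B) The sharp risk} (Theorem~\ref{thm:main}).
If $d\to\infty$, $C=o(d)$ and $n\gg(C+C^{-1})\ell$, then
\[
R\sim\frac{d}{nC}\,\beta\Bigl(\frac{\sqrt{nC}}d\Bigr),
\]
where $\beta(\eta)$ is the largest Bayes risk for a nonnegative normal mean with prior expectation at
most $\eta$. The unbiased value $d/(nC)$ is correct only for $nC\gg d^2$. For $nC\ll d^2$ the risk is
asymptotic to $\sqrt{\ell/(nC)}$.

\smallskip
\noindent\textbf{(C) All parameters} (Theorems~\ref{thm:rate} and~\ref{thm:large}).
Let $\tau_\ast$ solve $n\tau\log(1+C\tau)=\log(e+d\tau)$. For i.i.d.\ inputs and all $n,d,C$,
\[
R\asymp\frac1n+\min\Bigl\{1,\ \frac d{nC},\ \tau_\ast\Bigr\}
\]
with absolute constants. Moreover $R\sim\tau_\ast$ when $\max\{1/n,1/C\}\ll\tau_\ast\ll1$.

\subsection*{III. Mechanism design}

\noindent\textbf{(D) The exact range of augmented GRR} (Theorem~\ref{thm:grr},
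Corollary~\ref{cor:aug}).
In the setting of (B), the optimizer of \cite{S1,S2} is asymptotically minimax if and only if
$n\min\{1,C\}\gg d\ell$. For $n=O(d\ell)$ no mixture of GRR channels is. There is also a low-budget
range in which ordinary GRR is minimax and augmented GRR is worse by an unbounded factor, the opposite
of their order under unbiased estimation.

\smallskip
\noindent\textbf{(E) The onset of estimation} (Theorem~\ref{thm:onset}).
For fixed $C$ the risk leaves the trivial value $1$ at $n\sim(\log d)/\Icap(C)$. The constant
$\Icap(C)$ is the concave envelope of an explicit two-parameter family.

\paragraph{Scope and limitations.}
As in the design problem of \cite{S1}, the only constraint is on $\chi_\ast$. We impose no cap on the
pure local privacy parameter or on message length, and we make no claim about shuffled privacy over
arbitrary backgrounds. Section~\ref{sec:discussion} lists the boundary ranges in which we find the
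order of the risk but not its leading constant.

\paragraph{Separation from prior work on the same budget.}
The table compares the three treatments.

\begin{center}
\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{p{0.11\textwidth}p{0.24\textwidth}p{0.27\textwidth}p{0.24\textwidth}}
\hline
Work & Class optimized over & Sharp result & Arbitrary estimators, growing $d$\\
\hline
\cite{S1} & Equivariant channels, $C\le C_\ast(d)$ & Risk of the unbiased inverse estimator &
Lower bound of order $\min\{1/d,d/(nC)\}$\\
\cite{S2} & All common channels, all $C$ & Unbiased risk; asymptotic minimax risk at fixed $d$ &
Outside its asymptotic theorem\\
This paper & All common channels and sequential protocols & Asymptotic minimax risk as $d\to\infty$ &
Matching rate for all $n,d,C$\\
\hline
\end{tabular}
\end{center}

\paragraph{Relation to sparse estimation and pure local privacy.}
The minimax-Bayes method, the function $\beta$ with its small-$\eta$ asymptotics, and priors with one
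spike per block come from Gaussian sequence theory \cite{DJHS,DJ,Joh}. We reprove the scalar facts
that we need. Under pure local privacy, Ye and Barg \cite{YB} found the sharp constant on a fixed
alphabet. Bounds that exploit sparsity on large alphabets appear in \cite{DJW,AKLS}, and Canonne and
Gentle \cite{CG} use the non-Gaussian tails of message counts to bound $\ell_\infty$ error. These
lower bounds do not apply here, since a $\chi^2$-budget permits arbitrarily large likelihood ratios.
Unary encoding is due to \cite{EPK,WBLJ}. The proof of (A) combines Lindeberg's replacement scheme
with the classical linear bound on the Gaussian mean-square error (see \cite{GWSV}). Our guessing
bound is Arimoto's strong-converse argument \cite{Ari}.

\section{Model and notation}

Let $d\ge2$, $n\ge1$ and $C>0$. Channels have finite output alphabets, and $W_x:=W(\cdot\mid x)$.
Since $\chi^2$ is convex in its second argument, $\chi_\ast(W)\le C$ implies
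\begin{equation}\label{eq:convex}
\chi^2(W_j\|q)\le C\qquad\text{for every $j$ and every mixture $q$ of rows of $W$.}
\end{equation}

In a \emph{shuffled protocol} all users apply one channel with $\chi_\ast\le C$, and the estimator sees
the histogram. In a \emph{sequential protocol} user $i$ applies a channel with $\chi_\ast\le C$ that may
depend on a public random seed and on the earlier messages $Y_1,\dots,Y_{i-1}$. The estimator then
sees the seed and the ordered messages.

In the \emph{i.i.d.\ model} the inputs are drawn independently from $\theta$. In the
\emph{fixed-composition model} they are deterministic and $\theta$ is their empirical distribution.
Minimizing the worst-case value of $\E\|\widehat\theta-\theta\|_2^2$ over protocols and estimators
gives four minimax risks. Unless we say otherwise, $R$ denotes any one of them. We write $R(W)$ for the
minimax risk of the shuffled protocol with a prescribed channel $W$.

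We prove upper bounds for shuffled protocols and independent inputs $X_i\sim\theta^{(i)}$, with target
$\theta=n^{-1}\sum_i\theta^{(i)}$. This covers both models. We prove lower bounds in the i.i.d.\ model,
with priors that do not depend on the protocol, so the seed may be fixed by conditioning. The
empirical distribution of an i.i.d.\ sample has mean squared error at most $1/n$. Hence Minkowski's
inequality gives
\begin{equation}\label{eq:transfer}
\sqrt{R^{\mathrm{fc}}}\ \ge\ \sqrt{R^{\mathrm{iid}}}-n^{-1/2},
\end{equation}
for either class of protocols and also for a prescribed channel.

Throughout,
\[
\sigma:=\frac1{\sqrt{nC}},\qquad \eta:=\frac1{d\sigma},\qquad \ell:=\log(e+\eta^{-2}),\qquad
\omega:=\sigma\sqrt\ell+\frac1d .
\]
Limits are taken along arbitrary sequences of triples $(n,d,C)$. The hypothesis of (B) is
\begin{equation}\label{eq:H}
(1+C)\,\omega\longrightarrow0. \tag{H}
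\end{equation}
The function $G(\tau):=n\tau\log(1+C\tau)/\log(e+d\tau)$ increases strictly from $0$ to $\infty$, and
$\tau_\ast$ is defined by $G(\tau_\ast)=1$. From $\log(1+x)\le x$ we get
$\tau_\ast^2\ge\sigma^2\log(e+d\tau_\ast)$, and therefore
\begin{equation}\label{eq:taustar}
\tau_\ast\ge\sigma,\qquad \tau_\ast^2\ge\sigma^2\log(e+d\sigma)\ge\sigma^2\ell/2 .
\end{equation}

\subsection*{The scalar Gaussian problem}

Let $\xi$ be standard normal with density $\phi$, and put $r(\delta,\mu):=\E(\delta(\mu+\xi)-\mu)^2$.
For a compactly supported law $\nu$ let $\B(\nu):=\inf_\delta\int r(\delta,\mu)\,\nu(\mathrm d\mu)$.
For $\eta>0$ define
\[
\beta(\eta):=\sup\Bigl\{\B(\nu):\ \nu\text{ compactly supported in }[0,\infty),\
\textstyle\int\mu\dd\nu\le\eta\Bigr\},
\]
and set $\beta(\infty):=1$.

\begin{lemma}[Scalar facts; compare \cite{DJ,Joh}]\label{lem:scalar}
\leavevmode
\begin{enumerate}
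\item $\B$ is concave and translation invariant. It is weakly continuous on the laws carried by a fixed
compact interval.
\item $\beta$ is continuous and nondecreasing, and $\eta^2/(\eta^2+\pi^2)\le\beta(\eta)<1$ for
$0<\eta<\infty$.
\item $\beta(\eta)\sim\eta\sqrt{2\log(1/\eta)}$ as $\eta\to0$. In particular
$d\sigma^2\beta(\eta)\sim\sigma\sqrt\ell$ in this limit.
\item For all $\eta,K,M>0$ there is a continuous $\delta$ with $|\delta(z)-z|\le K$ such that
\[
\int r(\delta,\mu)\dd\nu\le\beta(\eta)+\E[\xi^2\one\{|\xi|>K\}]
\]
for every law $\nu$ on $[0,M]$ with mean at most $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) $\B$ is an infimum of linear functionals, and translating the rule gives invariance. With
$f_k(z)=\int\mu^k\phi(z-\mu)\dd\nu$ we have $\B(\nu)=\int\mu^2\dd\nu-\int f_1^2/f_0\dd z$. For laws on
$[-M,M]$ the last integrand is at most $M^2\sup_{|\mu|\le M}\phi(z-\mu)$, so dominated convergence
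gives continuity.

(ii) By (i), $\beta$ is concave on $(0,\infty)$, hence continuous, and it is clearly nondecreasing.
The density $\eta^{-1}\sin^2(\pi\mu/(2\eta))$ on $[0,2\eta]$ has mean $\eta$ and Fisher information
$\mathcal J=\pi^2/\eta^2$. The van Trees inequality $\B\ge1/(1+\mathcal J)$ \cite{GL} gives the lower
bound. The rule $z_+$ has risk $1-\E[(\xi^2-\mu^2)\one\{\xi<-\mu\}]$, which is below $1$ and
nondecreasing in $\mu\ge0$. Every admissible $\nu$ gives mass at least $1/2$ to $[0,2\eta]$, so
$\beta(\eta)<1$.

(iii) Let $t=\sqrt{2\log(1/\eta)}$. The rule $(z-t)_+$ has error $\max\{\xi-t,-\mu\}$. Its risk is at
most $1+t^2\le\mu(t+1/t)$ for $\mu\ge t$, and at most $\mu^2+\E(\xi-t)_+^2\le\mu t+e^{-t^2/2}$ for
$\mu<t$. Thus $\beta(\eta)\le\eta(t+1/t+1)$. Conversely, fix $A\in(0,1)$ and put mass $w=\eta/\mu$ at
$\mu=At$ and the rest at $0$. When the true value is $\mu$, its posterior odds are
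$\frac w{1-w}e^{\mu^2/2+\mu\xi}$. They tend to $0$ in probability because
$we^{\mu^2/2}=\eta^{1-A^2}/\mu$. So the Bayes risk is at least $(1-o(1))w\mu^2=(1-o(1))A\eta t$.

(iv) The laws in question form a compact convex set, on which $\B$ has a maximizer $\nu_0$. For $\nu$
in this set let $\delta_s$ be the posterior mean under $\nu_s=(1-s)\nu_0+s\nu$. Then
\[
\B(\nu_0)\ge\B(\nu_s)\ge(1-s)\B(\nu_0)+s\int r(\delta_s,\mu)\dd\nu .
\]
As $s\downarrow0$, $\delta_s\to\delta_0$ pointwise and boundedly. Hence
$\int r(\delta_0,\mu)\dd\nu\le\B(\nu_0)\le\beta(\eta)$. Let $\delta(z)$ be the projection of
$\delta_0(z)$ onto $[z-K,z+K]$. If $|\xi|\le K$, this interval contains $\mu$ and projection does not
increase the loss. Otherwise the loss increases by at most $\xi^2$, since $\delta(z)$ lies between
$\delta_0(z)$ and $z$.
\end{proof}

\section{Gaussian comparison}

Write $\mmse(T\mid Y):=\E\Var(T\mid Y)$. We first bound the Fisher information along a segment.

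\begin{lemma}[Information along a segment]\label{lem:segment}
If $\chi^2(p\|q)\le C$, $0<m<1$ and $q_m=(1-m)q+mp$, then
\[
I(m):=\sum_y\frac{(p(y)-q(y))^2}{q_m(y)}\le\frac1{(1-m)(m+1/C)} .
\]
\end{lemma}

\begin{proof}
Since $p=q_m+(1-m)(p-q)$ and $q=q_m-m(p-q)$, we have $\sum pq/q_m=1-m(1-m)I(m)$. Also
$\sum pq_m/q=1+m\chi^2(p\|q)\le1+mC$. By Cauchy--Schwarz the product of these two sums is at least
$(\sum p)^2=1$. Hence $m(1-m)I(m)\le mC/(1+mC)$.
\end{proof}

\begin{theorem}[Finite-$n$ Gaussian comparison]\label{thm:comparison}
Let $T$ be a random variable in $[0,\tau]$, where $\tau<1$, and let $Y_1,\dots,Y_n$ take finitely many
values. Suppose that, given $T$ and $Y_1,\dots,Y_{i-1}$, the law of $Y_i$ is $(1-T)q_i+Tp_i$, where
$p_i,q_i$ depend only on $Y_1,\dots,Y_{i-1}$ and $\chi^2(p_i\|q_i)\le C$. Then, for $\xi$ independent
of $T$,
\[
\mmse(T\mid Y_1,\dots,Y_n)\ \ge\ \mmse\Bigl(T\Bigm|T+\sqrt{\tfrac{1-\tau}{nC}}\;\xi\Bigr).
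\]
\end{theorem}

\begin{proof}
Put $v=(1-\tau)/C$ and $Z_i=T+\sqrt v\,\xi_i$, where the $\xi_i$ are independent standard normals,
independent of $(T,Y_1,\dots,Y_n)$. Let $H_i=(Y_1,\dots,Y_i,Z_{i+1},\dots,Z_n)$. The average of the
$Z_i$ is sufficient for $H_0$ and has noise variance $v/n$. It therefore suffices to show that
$\mmse(T\mid H_{i-1})\le\mmse(T\mid H_i)$ for each $i$.

Condition on the observations common to $H_{i-1}$ and $H_i$. Let $m$ and $V$ be the conditional mean
and variance of $T$, and write $p,q$ for $p_i,q_i$. There is nothing to prove if $V=0$, so assume
$V>0$; then $0<m<1$. Observing $Y_i=y$ changes the posterior mean to
\[
\frac{m\,q(y)+(m^2+V)(p(y)-q(y))}{q_m(y)}=m+V\,\frac{p(y)-q(y)}{q_m(y)} .
\]
Thus $Y_i$ reduces the expected posterior variance by exactly $V^2I(m)$. Observing $Z_i$ instead
reduces it by at least $V^2/(V+v)$, the gain of the best linear estimator. Finally $V\le m(1-m)$ and
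$v\le(1-m)/C$. So $V+v\le(1-m)(m+1/C)$, and Lemma~\ref{lem:segment} gives $I(m)\le1/(V+v)$.
\end{proof}

No normal approximation is used, so the theorem also covers channels with rare and very informative
outputs.

\begin{corollary}[Lower bound away from sparsity]\label{cor:product}
Suppose $d\to\infty$ and $\eta\to\eta_\infty\in(0,\infty]$. Then, in the i.i.d.\ model,
$\liminf R/(d\sigma^2)\ge\beta(\eta_\infty)$.
\end{corollary}

\begin{proof}
Fix a law $\nu$ on some interval $[0,M]$ with mean $m<\eta_\infty$. Draw $\mu_1,\dots,\mu_d$
independently from $\nu$ and set
\[
w_j=\mu_j+\eta-m,\qquad S=\sum_jw_j,\qquad\theta_j=w_j/S .
\]
Eventually all $w_j$ are positive. Also $\E w_j=\eta$ and $|w_j-\eta|\le M$.

To estimate $\theta_j$, give the analyst all $w_l$ with $l\ne j$. Each message then has conditional
law $(1-\theta_j)q+\theta_jW_j$, where $q$ is a known mixture of rows of the current channel. By
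\eqref{eq:convex}, Theorem~\ref{thm:comparison} applies with $T=\theta_j$.

By Chebyshev's inequality the event $|\sum_{l\ne j}(w_l-\eta)|\le Md^{2/3}$ has probability at least
$1-d^{-1/3}$. On this event $|S/(d\eta)-1|\le2Md^{-1/3}/\eta$, whatever the value of $w_j$. Since
$\theta_j/\sigma=w_j\,d\eta/S$, for large $d$ we obtain
\[
\Bigl|\frac{\theta_j}\sigma-w_j\Bigr|\le4M\Bigl(1+\frac M\eta\Bigr)d^{-1/3}\to0,
\qquad
\theta_j\le\tau:=\frac2d\Bigl(1+\frac M\eta\Bigr)\to0 .
\]
So the conditional Bayes risk for $\theta_j$ is at least $(1-\tau)\sigma^2\B(\nu')$, where $\nu'$ is the
conditional law of $(\theta_j/\sigma-\eta+m)/\sqrt{1-\tau}$. This variable differs from $\mu_j$ by
$o(1)$, uniformly on the event. By Lemma~\ref{lem:scalar}(i), $\B(\nu')\to\B(\nu)$ uniformly. Sum over
$j$, take the supremum over $\nu$, and use Lemma~\ref{lem:scalar}(ii).
\end{proof}

\section{Lower bounds from hidden spikes}

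\begin{lemma}[Guessing bound]\label{lem:guess}
Let $K$ be uniform on $[L]$ and let $s>0$. Suppose that, given $K=j$ and the earlier messages, $Y_i$
has law $P_{i,j}$. Suppose also that $\sum_yP_{i,j}(y)^{1+s}q_i(y)^{-s}\le M$ for some law $q_i$ that
depends only on the earlier messages. Then every estimator of the basis vector $e_K$ from
$Y_1,\dots,Y_n$ has mean squared error at least $1-(M^n/L^s)^{1/(1+s)}$.
\end{lemma}

\begin{proof}
Let $\E_0$ refer to the transcript law generated by the $q_i$, and let $f_j$ be the density, relative
to this law, of the transcript under $K=j$. Summing out the messages from last to first gives
$\E_0f_j^{1+s}\le M^n$. If $\varpi$ is the posterior law of $K$, the Bayes risk is
$1-\E\|\varpi\|_2^2\ge1-\E\max_j\varpi_j$. By Jensen's inequality,
\[
\E\max_j\varpi_j=\frac1L\E_0\max_jf_j\le\frac1L\Bigl(\sum_j\E_0f_j^{1+s}\Bigr)^{1/(1+s)}
\le\Bigl(\frac{M^n}{L^s}\Bigr)^{1/(1+s)}.\qedhere
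\]
\end{proof}

For a given protocol, $0<\tau<1$ and $0<s\le1$, define
\[
M_s(\tau):=\sup\sum_yq(y)\Bigl(1-\tau+\tau\frac{W_j(y)}{q(y)}\Bigr)^{1+s}.
\]
The supremum is over the channels $W$ that the protocol may use, all $j$, and all mixtures $q$ of rows
of $W$. We shall use Taylor's formula in the form
\begin{equation}\label{eq:taylor}
\begin{gathered}
(1+v)^{1+s}=1+(1+s)v+\tfrac12s(1+s)\,v^2g_s(v),\\
g_s(v):=2\int_0^1(1-x)(1+xv)^{s-1}\dd x .
\end{gathered}
\end{equation}

\begin{proposition}[Spike bound]\label{prop:spike}
Let $k=\min\{\lfloor1/\tau\rfloor,\lfloor d/2\rfloor\}$ and $L=\lfloor d/k\rfloor$, so that
$L\ge\max\{2,\lfloor d\tau\rfloor\}$. In the i.i.d.\ model every estimator has worst-case risk at least
\begin{equation}\label{eq:spike}
k\tau^2\Bigl[1-\bigl(M_s(\tau)^n/L^s\bigr)^{1/(1+s)}\Bigr].
\end{equation}
Moreover, every protocol of budget $C$ satisfies
\begin{align}
M_s(\tau)&\le1+\frac{s(1+s)\tau^2C}{2(1-\tau)},\label{eq:Ma}\\
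M_s(\tau)&\le1-\tau+\tau(1+C\tau)^s.\label{eq:Mb}
\end{align}
\end{proposition}

\begin{proof}
Take $k$ disjoint blocks of $L$ symbols. Independently in each block, put mass $\tau$ on a uniformly
chosen symbol. Add the remaining mass $1-k\tau$ to symbol $1$. Fix one block and reveal the choices in
the others. If the chosen symbol in this block is $j$, a message has law $(1-\tau)q+\tau W_j$, where
$q$ is a mixture of rows not depending on $j$. Lemma~\ref{lem:guess} bounds the error within the block.
Summing over blocks gives \eqref{eq:spike}.

Let $v=\tau(W_j/q-1)$. Then $v\ge-\tau$ and $\E_qv=0$. By \eqref{eq:convex}, $\E_qv^2\le\tau^2C$ and
$\E_{W_j}v\le\tau C$. Since $g_s(v)\le1/(1-\tau)$, formula \eqref{eq:taylor} gives \eqref{eq:Ma}. For
\eqref{eq:Mb}, apply Jensen's inequality to both terms on the right of
\[
\E_q(1+v)^{1+s}=(1-\tau)\E_q(1+v)^s+\tau\E_{W_j}(1+v)^s.\qedhere
\]
\end{proof}

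\begin{corollary}[Sparse lower bound]\label{cor:sparse}
Suppose $\eta\to0$ and $\sigma\sqrt\ell\to0$. Fix $A,\Gamma>0$ and $s\in(0,1]$ with
$A^2(1+s)\Gamma<1$, and put $\tau=A\sigma\sqrt\ell$. If a sequence of protocols satisfies
\begin{equation}\label{eq:Gamma}
M_s(\tau)\le1+(\Gamma+o(1))\,\tfrac12s(1+s)\tau^2C,
\end{equation}
then its i.i.d.\ minimax risk is at least $(A-o(1))\sigma\sqrt\ell$.
\end{corollary}

\begin{proof}
Here $\tau\to0$ and $d\tau=A\sqrt\ell/\eta\to\infty$. So $k\tau\to1$ and
$\log L\ge(\frac12-o(1))\ell$. On the other hand
$n\log M_s(\tau)\le(\Gamma+o(1))s(1+s)A^2\ell/2$. As $\ell\to\infty$, the bracket in
\eqref{eq:spike} tends to $1$.
\end{proof}

\section{Counting channels and unary encoding}

\begin{definition}
Let $0<b<a<1$. A \emph{counting channel} with parameters $(a,b)$ is a channel whose output determines a
subset of $[d]$. This subset must contain the input with probability $a$, and each other symbol with
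probability $b$. We put
\[
h:=a-b,\qquad J:=h^2/b .
\]
The \emph{unary encoding} $U_{a,b}$ outputs such a subset with independent membership indicators.
\end{definition}

Let $N_j$ count the messages that contain $j$, and put $Z_j:=(N_j/n-b)/h$. The count $N_j$ is a sum of
independent Bernoulli variables with means $b+h\theta_j^{(i)}$. Hence
\begin{equation}\label{eq:var}
\E Z_j=\theta_j,\qquad \Var Z_j\le\frac1{nJ}+\frac{\theta_j}{nh},\qquad
\E\|Z-\theta\|_2^2\le\frac d{nJ}+\frac1{nh}.
\end{equation}
Two rows of $U_{a,b}$ differ in two independent coordinates, and $1+\chi^2$ is multiplicative. Therefore
\begin{equation}\label{eq:cost}
\chi_\ast(U_{a,b})=c(a,b):=\Bigl(1+\frac{h^2}{b(1-b)}\Bigr)\Bigl(1+\frac{h^2}{a(1-a)}\Bigr)-1 .
\end{equation}

\begin{lemma}[Calibration]\label{lem:calibration}
Let $0<\gamma\le1/8$. The unary encoding with $h=\gamma\min\{1,C\}$ and $J=(1-4\gamma)C$ has
$a\le5\gamma/4$ and $\chi_\ast\le C$.
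\end{lemma}

\begin{proof}
We have $b=h^2/J\le2\gamma^2\le\gamma/4$, so $a\le5\gamma/4\le5/32$. Thus $y:=h^2/(a(1-a))\le6h/5$, and
\[
c(a,b)=\frac{J(1+y)}{1-b}+y\le C\Bigl[\frac{(1-4\gamma)(1+6\gamma/5)}{1-\gamma/4}+\frac{6\gamma}5\Bigr]
\le C\Bigl[1-\frac{5\gamma}2+\frac{6\gamma}5\Bigr].\qedhere
\]
\end{proof}

Let $\psi(u):=(1+u)\log(1+u)-u$. For $u\ge0$ it satisfies the standard inequalities
\begin{equation}\label{eq:psi}
\tfrac12u\log(1+u)\le\psi(u)\le\min\{u^2/2,\ u\log(1+u)\}.
\end{equation}

\begin{lemma}[Thresholding]\label{lem:threshold}
For a counting channel and $t>0$, put $u=Jt/h$ and $H=nb\,\psi(u)$. If $H\ge\log(e+dt)$, then the
estimator $\widehat\theta_j=(Z_j-t)_+$ satisfies
\[
\E\|\widehat\theta-\theta\|_2^2\le t\Bigl(1+\frac3H\Bigr)+\frac2{nh}.
\]
\end{lemma}

\begin{proof}
Note that $nbu=nht$ and $nbu^2=nJt^2$. If $\theta_j\ge t$, we use
$|\widehat\theta_j-\theta_j|\le|Z_j-t-\theta_j|$ and \eqref{eq:var} to get
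\[
\E(\widehat\theta_j-\theta_j)^2\le t^2+\Var Z_j\le\theta_j\Bigl(t+\frac1{nJt}+\frac1{nh}\Bigr).
\]

Now let $\theta_j<t$. With independent uniform variables $V_i$, represent $N_j=N^0+N^1$, where
\[
N^0=\sum_i\one\{V_i\le b\},\qquad N^1=\sum_i\one\{b<V_i\le b+h\theta_j^{(i)}\}.
\]
Put $Z^0=(N^0/n-b)/h$ and $Z^1=N^1/(nh)\ge0$. Then $\E Z^1=\theta_j$, $\Var Z^1\le\theta_j/(nh)$, and
\[
-\theta_j\le\widehat\theta_j-\theta_j\le(Z^0-t)_++Z^1-\theta_j .
\]
Consequently
\[
\E(\widehat\theta_j-\theta_j)^2\le\theta_jt+2\E(Z^0-t)_+^2+2\theta_j/(nh).
\]
Take $\kappa=nh\log(1+u)$. The binomial moment generating function gives
$\E e^{\kappa(Z^0-t)}\le e^{-H}$, and \eqref{eq:psi} gives $\kappa t\ge H$. Since
$z_+^2\le\kappa^{-2}e^{\kappa z}$,
\[
\E(Z^0-t)_+^2\le\frac{t^2e^{-H}}{H^2}\le\frac t{dH}.
\]
Sum over $j$, and use $1/(nJt)\le t/(2H)$, which also follows from \eqref{eq:psi}.
\end{proof}

\begin{proposition}[Efficient counting channels]\label{prop:efficient}
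Suppose that a sequence of counting channels $W$ satisfies $a\to0$, $J/C\to1$ and $C\omega/h\to0$.
Then $R(W)\le(1+o(1))\,d\sigma^2\beta(\eta)$.
\end{proposition}

\begin{proof}
By passing to subsequences we may assume $\eta\to\eta_\infty\in[0,\infty]$. Put
$\zeta:=1/(nh\sigma)=C\sigma/h$, so that $\zeta\to0$.

\smallskip\noindent\emph{Case $\eta_\infty=\infty$.}
By \eqref{eq:var} the risk of $Z$ is at most $d\sigma^2(C/J+C/(hd))\sim d\sigma^2$, and
$\beta(\eta)\to1$.

\smallskip\noindent\emph{Case $\eta_\infty=0$.}
Fix $A>1$ and take $t=A\sigma\sqrt\ell$ in Lemma~\ref{lem:threshold}. Then $u\to0$, so
$H\sim nJt^2/2\sim A^2\ell/2$, whereas $\log(e+dt)\sim\ell/2\to\infty$. Also
$1/(nh)=\zeta\sigma=o(t)$. The risk is thus at most $(A+o(1))\sigma\sqrt\ell$. Let $A\downarrow1$ and
use Lemma~\ref{lem:scalar}(iii).

\smallskip\noindent\emph{Case $0<\eta_\infty<\infty$.}
Fix $\eta'>\eta_\infty$ and $K,M>0$. Let $\delta$ be the rule of Lemma~\ref{lem:scalar}(iv) for these
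values, and use $\widehat\theta_j=\sigma\delta(Z_j/\sigma)$. Write $\mu_j=\theta_j/\sigma$ and
$Z_j/\sigma=\mu_j+\xi_j$. The $\mu_j$ have average $\eta$. Each $\xi_j$ is a sum of independent centered
variables bounded by $\zeta$, and
\[
(1-a)\,C/J\le\Var\xi_j\le C/J+\zeta\mu_j .
\]
Along any sequence of input laws and coordinates with $\mu_j\to\mu\in[0,M]$, Lindeberg's theorem gives
$\xi_j\Rightarrow\xi$. The second moments converge, so the $\xi_j^2$ are uniformly integrable. As
$\delta$ is continuous and $|\delta(z)-z|\le K$, a subsequence argument yields
\[
\E(\delta(\mu_j+\xi_j)-\mu_j)^2=r(\delta,\mu_j)+o(1)\qquad\text{uniformly over }\mu_j\le M .
\]
At most $d\eta/M$ coordinates have $\mu_j>M$. For each of them the same expectation is at most
$2K^2+2C/J+2\zeta\mu_j$. Apply Lemma~\ref{lem:scalar}(iv) to the empirical law of the numbers
$\mu_j\one\{\mu_j\le M\}$. This gives
\[
\limsup\frac{R(W)}{d\sigma^2}\le\beta(\eta')+\E[\xi^2\one\{|\xi|>K\}]+\frac{(2K^2+2)\eta_\infty}M .
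\]
Let $M\to\infty$, then $K\to\infty$, then $\eta'\downarrow\eta_\infty$.
\end{proof}

\section{The minimax risk along growing alphabets}

\begin{theorem}[Sharp minimax risk]\label{thm:main}
Under \eqref{eq:H}, in both data models and for both shuffled and sequential protocols,
\[
R=(1+o(1))\,\frac d{nC}\,\beta\Bigl(\frac{\sqrt{nC}}d\Bigr).
\]
The value is attained by unary encoding with a coordinatewise estimator. In particular,
$R\sim d/(nC)$ if and only if $nC/d^2\to\infty$, and
\[
R\sim\sqrt{\frac{\log(d^2/(nC))}{nC}}\qquad\text{if }nC/d^2\to0 .
\]
\end{theorem}

\begin{proof}
For the upper bound use Lemma~\ref{lem:calibration} with $\gamma=\sqrt{(1+C)\omega}\to0$. Then $a\to0$,
$J/C\to1$, and $C\omega/h=\max\{1,C\}\,\omega/\gamma\le\gamma$. So Proposition~\ref{prop:efficient}
applies.

For the lower bound we may assume $\eta\to\eta_\infty\in[0,\infty]$. Consider the i.i.d.\ model first.
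If $\eta_\infty>0$, use Corollary~\ref{cor:product}. If $\eta_\infty=0$, then \eqref{eq:Ma} gives
\eqref{eq:Gamma} with $\Gamma=1$. So Corollary~\ref{cor:sparse} applies to every $A<1$ with $s$ small
enough, and Lemma~\ref{lem:scalar}(iii) identifies the bound.

To pass to fixed composition by \eqref{eq:transfer} we need $nd\sigma^2\beta(\eta)\to\infty$. If
$\eta_\infty>0$, this quantity has order $d/C$. If $\eta_\infty=0$, it is asymptotic to
$\ell/(C\sigma\sqrt\ell)$. Both diverge under \eqref{eq:H}. The last two assertions follow from
Lemma~\ref{lem:scalar}(ii) and (iii).
\end{proof}

\begin{theorem}[Minimax rate for all parameters]\label{thm:rate}
There are absolute constants $c_1,c_2>0$ such that, in the i.i.d.\ model, for both classes of
protocols and all $n\ge1$, $d\ge2$, $C>0$,
\[
c_1\le\frac{R}{n^{-1}+\min\{1,\ d/(nC),\ \tau_\ast\}}\le c_2 .
\]
\end{theorem}

\begin{proof}
We use twice that $\log(e+100x)\le6\log(e+x)$ for $x\ge0$.

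\smallskip\noindent\emph{Upper bound.}
The zero estimator has risk at most $1$. Take $\gamma=1/8$ in Lemma~\ref{lem:calibration}, so that
$J=C/2$ and $h=\min\{1,C\}/8$. By \eqref{eq:var}, $R\le(2d+8)/(nC)+8/n$. It remains to show
$R\lesssim\tau_\ast+1/n$ when $\tau_\ast\le1$. Take $t=100\tau_\ast$ in Lemma~\ref{lem:threshold}. Then
$u\ge4\max\{1,C\}\tau_\ast$, and
\[
\min\{1,C\}\log(1+u)\ge\log(1+C\tau_\ast).
\]
This is clear for $C\ge1$. For $C<1$ it follows from $\log(1+4x)\ge x$ on $[0,1]$. By \eqref{eq:psi},
\[
H\ge\tfrac12nht\log(1+u)\ge\tfrac{100}{16}\log(e+d\tau_\ast)\ge\log(e+dt).
\]
Hence $R\le400\tau_\ast+16/n+16/(nC)$. By \eqref{eq:taustar}, $1/(nC)\le\tau_\ast^2\le\tau_\ast$.

\smallskip\noindent\emph{Lower bound.}
Let $\theta$ be uniform on the segment from $e_1$ to $e_2$. Even with the raw inputs the Bayes risk is
$1/(3(n+2))$, so $R\ge1/(9n)$.

Put $\tau=\min\{1,\tau_\ast\}/100$. We claim that $R\gtrsim\min\{\tau,d\tau^2\}$. This suffices, since
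$d\tau_\ast^2\ge d/(nC)$ by \eqref{eq:taustar}. If $n\tau<1$, the claim follows from $R\ge1/(9n)$. So
assume $n\tau\ge1$, and put $\Lambda=\log(1+C\tau)$ and $s=\min\{1,1/\Lambda\}$. We have
$G(\tau)\le\frac6{100}G(100\tau)\le\frac1{12}$. The block size in Proposition~\ref{prop:spike}
satisfies $L^3\ge L+1+e\ge e+d\tau$. Hence $\log L\ge4n\tau\Lambda$. By \eqref{eq:Mb},
\[
n\log M_s(\tau)\le n\tau(e^{s\Lambda}-1)\le2sn\tau\Lambda\le\tfrac s2\log L .
\]
Further, $s\log L\ge\min\{\log L,4n\tau\}\ge\log2$. The bracket in \eqref{eq:spike} is therefore at
least $1-L^{-s/4}\ge1-2^{-1/4}$. As $k\ge\min\{1/(2\tau),d/3\}$, the claim follows.
\end{proof}

\begin{corollary}[Bounded budgets]\label{cor:bounded}
Let $C$ be bounded and $d\to\infty$. In the i.i.d.\ model the following are equivalent: $R\to0$;
$nC/\log d\to\infty$; condition \eqref{eq:H}.
\end{corollary}

\begin{proof}
If $nC/\log d\to\infty$, then $\sigma^2\ell\to0$. So \eqref{eq:H} holds, and Theorem~\ref{thm:main}
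gives $R\to0$. If $nC=O(\log d)$ along a subsequence, then $\sigma^2\ell$ is bounded below along it.
So \eqref{eq:H} fails, and $R$ is bounded below along it by Theorem~\ref{thm:rate} and
\eqref{eq:taustar}.
\end{proof}

For large budgets the optimal counts are no longer Gaussian, and the sharp risk takes another form.

\begin{theorem}[Sharp risk at large budgets]\label{thm:large}
Suppose $\tau_\ast\to0$, $n\tau_\ast\to\infty$ and $C\tau_\ast\to\infty$. Then all four minimax risks
satisfy $R\sim\tau_\ast$.
\end{theorem}

\begin{proof}
By definition $\log(e+d\tau_\ast)=n\tau_\ast\log(1+C\tau_\ast)$, so $d\tau_\ast\to\infty$. Fix
$0<\epsilon<1/2$.

Apply Proposition~\ref{prop:spike} with $\tau=(1-\epsilon)\tau_\ast$ and $s=\epsilon/\log(1+C\tau)$.
Then $k\tau\to1$ and $s\log L\ge(\epsilon-o(1))n\tau_\ast$. By \eqref{eq:Mb},
$n\log M_s(\tau)\le(1-\epsilon)(e^\epsilon-1)n\tau_\ast$. Since $(1-\epsilon)(e^\epsilon-1)<\epsilon$,
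we obtain $R\ge(1-\epsilon-o(1))\tau_\ast$. This extends to fixed composition by \eqref{eq:transfer}.

For the upper bound take unary encoding with $h=1-\epsilon$ and $J=\epsilon C/2$. As $C\to\infty$, we
have $b\to0$ and $a\to1-\epsilon$. Then \eqref{eq:cost} gives $c(a,b)\sim J/\epsilon=C/2$, so the
channel is eventually feasible. With $t=\tau_\ast/(1-2\epsilon)$ we have $u\to\infty$ and
\[
H\sim nht\log u\sim\frac{1-\epsilon}{1-2\epsilon}\log(e+dt).
\]
Lemma~\ref{lem:threshold} gives $R\le(1+o(1))t$. Let $\epsilon\downarrow0$.
\end{proof}

\section{The exact range of augmented GRR}

A \emph{GRR-block channel} \cite[Theorem~10.2]{S1} selects a visible label $i$ with probability $p_i$
and applies GRR with ratio $\lambda_i>1$. With the remaining probability it sends a null symbol. Thus
\[
W((i,y)\mid x)=b_i+h_i\one\{y=x\},\qquad b_i=\frac{p_i}{\lambda_i+d-1},\qquad h_i=(\lambda_i-1)b_i .
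\]
With $J_i=h_i^2/b_i$, its budget is $\chi_\ast(W)=\sum_iJ_i(1+1/\lambda_i)$. We call $\sum_ip_i$ its
\emph{informative mass}.

\begin{theorem}[GRR blocks with arbitrary estimators]\label{thm:grr}
Assume \eqref{eq:H}, and let $p$ vary with the parameters subject to $\min\{1,C\}\le p\le1$.
\begin{enumerate}
\item Let $W$ be any GRR-block channel with budget at most $C$ and informative mass at most $p$. If
$np/(d\ell)$ is bounded, then $\liminf R(W)/R>1$. If $np/(d\ell)\to0$, then $R(W)/R\to\infty$.
\item Let $W$ have one block, of mass $p$, and budget exactly $C$. If $np/(d\ell)\to\infty$ and
$Cd/p\to\infty$, then $R(W)/R\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts $C/p\le\max\{1,C\}=o(d)$.

(i) Suppose $np\le Kd\ell$. Then $\eta^2=nC/d^2\le K\ell\,C/(pd)=o(\ell)$, which forces $\eta\to0$.
Hence $R\sim\sigma\sqrt\ell$. Since $nR\to\infty$, by \eqref{eq:transfer} it suffices to treat the
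i.i.d.\ model. We show that \eqref{eq:Gamma} holds with some $\Gamma<1$.

Let $s\le1/2$ and $g:=g_{1/2}$. On $[0,\infty)$ we have $g_s\le g$, and $g$ decreases strictly from $1$
to $0$. Fix $j$ and a mixture $q=\sum_x\varpi_xW_x$, so that $q(i,y)=b_i+h_i\varpi_y$. With
$v=\tau(W_j/q-1)$, formula \eqref{eq:taylor} leads us to bound $\sum q\,v^2g_s(v)$. The null symbol
contributes nothing.

At the output $(i,j)$ we have $v=z/q$ with $0\le z\le\tau h_i$ and $q\ge b_i$. By \eqref{eq:taylor},
$F(v)=v^2g_s(v)$ is convex and increasing on $[0,\infty)$, with $F(0)=0$. So $qF(z/q)$ increases in $z$
and decreases in $q$, and this output contributes at most
\[
b_iF(\tau h_i/b_i)\le\tau^2J_i\,g((\lambda_i-1)\tau).
\]
The other outputs of block $i$ contribute at most
\[
\frac{\tau^2}{1-\tau}\sum_{y\ne j}\frac{h_i^2\varpi_y^2}{b_i+h_i\varpi_y}
\le\frac{\tau^2}{1-\tau}\cdot\frac{h_i^2}{b_i+h_i}=\frac{\tau^2}{1-\tau}\cdot\frac{J_i}{\lambda_i}.
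\]
Therefore
\begin{equation}\label{eq:Mgrr}
M_s(\tau)\le1+\frac{s(1+s)\tau^2}{2(1-\tau)}\sum_iJ_i\Bigl(g((\lambda_i-1)\tau)+\frac1{\lambda_i}\Bigr).
\end{equation}

Take $\tau=A\sigma\sqrt\ell$ with $A\ge1$ fixed, and fix $v_0>0$. A block with
$(\lambda_i-1)\tau\le v_0$ has $J_i\le p_iv_0^2/(\tau^2d)$. So the total budget $C_0$ of such blocks
satisfies
\[
C_0\le\frac{2pv_0^2}{\tau^2d}\le2v_0^2\,\frac{np}{d\ell}\,C .
\]
Every other block has $1/\lambda_i\le\tau/v_0=o(1)$. The sum in \eqref{eq:Mgrr} is thus at most
\[
C_0+(C-C_0)(g(v_0)+o(1)).
\]

Choose $v_0$ with $4v_0^2K\le1$. Then \eqref{eq:Gamma} holds with $\Gamma=(1+g(v_0))/2<1$, which does
not depend on $A$ or $s$. Corollary~\ref{cor:sparse} applies with some $A>1$ and small $s$, proving the
first claim. If $np/(d\ell)\to0$, then $C_0=o(C)$ for every $v_0$, and we may take $\Gamma=g(v_0)$
arbitrarily small. Then $A$ may be arbitrarily large, which proves the second claim.

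(ii) The ratio $\lambda$ solves
\[
\frac{(\lambda-1)^2(\lambda+1)}{\lambda(\lambda+d-1)}=\frac Cp .
\]
Since $1/d\ll C/p\ll d$, we get $\lambda\to\infty$, $\lambda=o(d)$ and $\lambda^2\sim Cd/p$. Read an
output as a singleton and the null symbol as the empty set. Then $W$ is a counting channel with
\[
a\le\lambda/d\to0,\qquad J=\frac{C\lambda}{\lambda+1}\sim C,\qquad\frac Ch=\lambda-\frac1\lambda .
\]
Hence $C\omega/h\le(1+o(1))\sqrt{d\ell/(np)}+\lambda/d\to0$. Now apply
Proposition~\ref{prop:efficient} and Theorem~\ref{thm:main}.
\end{proof}

Let $\Waug$ be the optimizer of \cite{S1,S2}. It has one block, budget exactly $C$, and mass
$p=\min\{1,C/C_\ast(d)\}$. \emph{Calibrated GRR} is the one-block channel with budget $C$ and mass $1$.

\begin{corollary}[When augmented GRR is minimax]\label{cor:aug}
Assume \eqref{eq:H}. Then $R(\Waug)/R\to1$ if and only if
\[
\frac{n\min\{1,C\}}{d\ell}\to\infty .
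\]
For bounded $C$ this is the condition $nC/(d\log d)\to\infty$. If $Cd\to\infty$ and
$d\ell\ll n\ll d\ell/C$, then calibrated GRR is asymptotically minimax, while $R(\Waug)/R\to\infty$.
\end{corollary}

\begin{proof}
Since $C_\ast(d)\uparrow1$, the mass of $\Waug$ satisfies $p\ge\min\{1,C\}$ and $p\sim\min\{1,C\}$, and
also $Cd/p\ge dC_\ast(d)\to\infty$. Sufficiency is Theorem~\ref{thm:grr}(ii). Necessity is part (i),
applied along a subsequence. For bounded $C$ the condition reads $nC/(d\ell)\to\infty$. It implies
$nC\ge d$ eventually, and it holds on any subsequence with $nC\ge d^{3/2}$. For $d\le nC\le d^{3/2}$ we
have $\ell\asymp\log d$. This gives the second assertion. For the last one, apply part (ii) with $p=1$
to calibrated GRR, and part (i) to $\Waug$.
\end{proof}

\begin{example}[Two separations]
Take $C=d^{-1/2}$ and $n=\lfloor d^{5/4}\rfloor$. Then the last part of Corollary~\ref{cor:aug} applies.
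Thinning strictly lowers the unbiased risk \cite[Corollary~10.3]{S1}, but it raises the minimax risk
by an unbounded factor.

Next fix $C$ and take $n=\lfloor\sqrt d/\log d\rfloor$. Theorem~\ref{thm:main} gives
$R=d^{-1/4+o(1)}$. The channel $\Waug$ reports its input with probability $h=O(d^{-1/2})$, and otherwise
samples from a law that does not depend on the input. Let all users hold the same uniformly random
symbol, and tell the analyst whether any user took the first branch. This gives
$R(\Waug)\ge(1-h)^n(1-1/d)\to1$.
\end{example}

\section{The onset of nontrivial estimation}

For fixed $C$, Theorem~\ref{thm:main} covers all $n\gg\log d$. We now find the point on the scale
$n\asymp\log d$ at which the zero estimator can first be beaten. Let $D(a\|b)$ be the Kullback--Leibler
divergence between Bernoulli laws. With $c(a,b)$ as in \eqref{eq:cost}, define
\[
\Icap(C):=\sup\Bigl\{\sum_ip_iD(a_i\|b_i):\ \sum_ip_i\le1,\ \sum_ip_i\,c(a_i,b_i)\le C\Bigr\}.
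\]
The supremum is over finite families with $p_i\ge0$ and $0<b_i<a_i<1$. Since $D(a\|b)\le c(a,b)$, we
have $0<\Icap(C)\le C$. The next lemma is an analogue, for mutual information, of the two-level
reductions in \cite{S1,S2}.

\begin{lemma}[Two-level reduction for mutual information]\label{lem:capacity}
Every channel with $\chi_\ast(W)\le C$ has Shannon capacity at most $\Icap(C)$.
\end{lemma}

\begin{proof}
Let $X$ have law $\varpi$ on $[d]$, and let $q$ be the output law. For each output $y$ with $q(y)>0$,
the variable $A_y=W(y\mid X)/q(y)$ is positive and has mean one. The mutual information is
$\sum_yq(y)\E[A_y\log A_y]$, and
\[
\sum_yq(y)\bigl(\E A_y^2\;\E A_y^{-1}-1\bigr)=\sum_{x,x'}\varpi_x\varpi_{x'}\chi^2(W_x\|W_{x'})\le C .
\]
A constant $A_y$ contributes zero to both sums. For nonconstant $A_y$, apply two-point Gaussian
quadrature to the measure $z^{-1}\PP(A_y\in\mathrm dz)$. This rule has positive weights, has its nodes
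in the convex hull of the support, and is exact for cubic polynomials. It therefore defines a
two-point positive variable $A_y'$ with the same moments of orders $-1,0,1,2$ as $A_y$. For a smooth
$f$, the integral minus its quadrature is a nonnegative multiple of a value of $f^{(4)}$. For
$f(z)=z^2\log z$ we have $f^{(4)}(z)=-2/z^2<0$. Hence $\E[A_y\log A_y]\le\E[A_y'\log A_y']$.

Having mean one, $A_y'$ equals $a/b$ with probability $b$ and $(1-a)/(1-b)$ otherwise, for some
$0<b<a<1$. Then $\E[A_y'\log A_y']=D(a\|b)$ and $\E(A_y')^2\,\E(A_y')^{-1}-1=c(a,b)$. Using the $q(y)$
as weights gives a family admissible in the definition of $\Icap(C)$.
\end{proof}

\begin{theorem}[Sharp onset]\label{thm:onset}
Fix $C>0$, let $d\to\infty$, and suppose $n/\log d\to t\in[0,\infty)$. For each of the four minimax
risks, $R\to1$ if $t\,\Icap(C)<1$, and $\limsup R<1$ if $t\,\Icap(C)>1$.
\end{theorem}

\begin{proof}
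Suppose $t\,\Icap(C)<1$. For any finite channel, a capacity-achieving output law $q$ is a mixture of
rows, and $\KL(W_j\|q)$ is at most the capacity for every $j$ \cite[Theorem~4.5.1]{Gal}. Put $f=W_j/q$.
By Lemma~\ref{lem:capacity} and \eqref{eq:convex}, $\E_q[f\log f]\le\Icap(C)$ and $\E_qf^2\le1+C$. For
$0\le s\le1/2$ we have $f^{1+s}\log^2f\le1+16f^2$. Taylor's formula in $s$ therefore gives
\[
\E_qf^{1+s}\le M:=1+s\,\Icap(C)+9(1+C)s^2 .
\]
For a small fixed $s>0$, $M^n/d^s\to0$. Let all users hold the same uniformly random symbol; this is a
valid prior in both data models. Lemma~\ref{lem:guess} with $L=d$ gives $R\ge1-o(1)$. The zero
estimator gives $R\le1$.

Suppose $t\,\Icap(C)>1$. Choose an admissible family with $tI>1$, where $I=\sum_ip_iD(a_i\|b_i)$. Each
user sends the label $i$ and the output of $U_{a_i,b_i}$ with probability $p_i$, and a null symbol
otherwise. This channel has budget $\sum_ip_ic(a_i,b_i)\le C$. For a message $y$ with label $i$, let
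$A_j(y)$ be $a_i/b_i$ if its subset contains $j$, and $(1-a_i)/(1-b_i)$ if not. Put $A_j=1$ on the null
symbol. Then $1/\Lambda\le A_j\le\Lambda$ for a constant $\Lambda$ that does not depend on $d$. Let
$\hat\jmath$ maximize $S_j:=\sum_{l=1}^n\log A_j(Y_l)$, which is a function of the histogram. Choose
$0<\gamma<1/4$ with
\begin{equation}\label{eq:margin}
t\bigl((1-\gamma)I-\gamma\log\Lambda-2\gamma\Lambda\bigr)>1 .
\end{equation}

Suppose that $\theta_j\ge1-\gamma$ for some $j$. Under input $j$ the mean of $\log A_j$ is $I$. Hence
$\E S_j\ge n((1-\gamma)I-\gamma\log\Lambda)$, and $\Var S_j=O(n)$. For $j'\ne j$, the mean of $A_{j'}$
is $1$ under every input other than $j'$, so $\E e^{S_{j'}}\le e^{n\gamma\Lambda}$. By Markov's
inequality and a union bound, $\max_{j'\ne j}S_{j'}\le\log d+2n\gamma\Lambda$ with probability at least
$1-e^{-n\gamma\Lambda}$. With \eqref{eq:margin} and Chebyshev's inequality, this shows that
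$\PP(\hat\jmath=j)\to1$ uniformly.

The estimator $\gamma e_{\hat\jmath}$ has risk $\|\theta\|_2^2+\gamma^2-2\gamma\E\theta_{\hat\jmath}$.
In the case just treated this is at most $1-2\gamma+3\gamma^2+o(1)$. If $\max_j\theta_j<1-\gamma$, it
is at most $1-\gamma+\gamma^2$. Both bounds stay below $1$.
\end{proof}

\section{Discussion}\label{sec:discussion}

At a fixed budget, the results identify three changes of behavior as $n$ grows. Estimation becomes
nontrivial at $n\sim(\log d)/\Icap(C)$. Augmented GRR becomes asymptotically minimax once
$n\gg d\log d$, provided that its counts are processed nonlinearly. Its unbiased estimator becomes
asymptotically minimax only once $n\gg d^2$. Unary encoding is asymptotically minimax throughout
$n\gg\log d$.

Sequential interaction does not change any of our leading constants. The reason is \eqref{eq:convex}:
the budget caps the information about each coordinate separately, and unary encoding reaches all
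these caps at once to first order. A protocol therefore gains nothing by concentrating on the
coordinates that appear large.

Three boundary ranges remain in which we determine only the order of the i.i.d.\ risk. The first is
the range of constant risk, apart from the part settled by Theorem~\ref{thm:onset}. The second is the
window $C\tau_\ast\asymp1$ between Theorems~\ref{thm:main} and~\ref{thm:large}. The third is the range
in which the risk is comparable to the sampling error $1/n$. It would also be useful to know how short
the messages of an asymptotically minimax channel can be.

\end{document}
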